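# Federated Learning Robust to Byzantine Attacks: Reaching Zero Optimality Gap at Nearly Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning with $M$ users, a fraction $\beta<1/2$ of whom are Byzantine. The loss is strongly convex with condition number $\kappa$, and stochastic gradients have relative variance $\delta^2$. Zuo et al. proved linear convergence in this model, with a guarantee of order $(1+\delta^2)\kappa^2\ln(1/\varepsilon)$ gradients per user. For $\beta$ bounded away from $1/2$, we show that the minimax cost is

$$\Big(1+\frac{\delta^2}{M}\Big)\sqrt\kappa\,\ln\frac1\varepsilon+\beta\delta^2,$$

up to a factor $\kappa^{o(1)}$. Up to that factor, acceleration and linear speedup both survive the attack, and the attackers add a cost that does not depend on the accuracy. A polynomial-time version attains the bound in probability, with additional logarithmic factors.

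## I. Introduction

In federated learning (FL), users train a common model by exchanging messages with an aggregation center. Byzantine users may replace their messages by arbitrary vectors. We ask how much extra work they can force on the honest users.

Zuo, Fan, Hu, Zhang and Gong [1] combined $K$ local steps of stochastic gradient descent (SGD) with the geometric median. They bound the expected optimality gap after $t$ rounds by $\frac L2(\gamma_0^KC_\beta^2)^t$ times the initial squared distance. Here $C_\beta=(2-2\beta)/(1-2\beta)$, and the best step size gives $\gamma_0=1-1/(\kappa^2(1+\delta^2))$. Two better bounds follow by combining other known results.

- Each user can run accelerated SGD [2] alone, and the center can take one geometric median at the end. This costs $\tilde O((1+\delta^2)\sqrt\kappa\ln(1/\varepsilon))$ gradients per user.
- Robust aggregation of minibatches of size $O(1+\beta\delta^2/\alpha^2)$ gives gradients with relative error $\alpha$ in mean square. The best methods for relative error $\alpha$ use $O((\sqrt\kappa+\alpha^2\kappa)\ln(1/\varepsilon))$ calls [3]–[5]. This route gives at best $(\sqrt\kappa+\beta\delta^2\kappa)\ln(1/\varepsilon)$.

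At a constant fraction $\beta$, neither bound improves as $M$ grows. Under additive noise, a Byzantine term that grows with the accuracy is unavoidable [6], [7]. The attack-free rate is recovered asymptotically in [8], but there users recompute one another's gradients, which private data does not permit. The work closest to our aggregation step is the online robust mean estimation of Kane et al. [9]. It also exploits a fixed corrupted set, but it treats a sufficiently small corrupted fraction, with noise of known scale and a number of users polynomial in the total dimension.

Our contributions are the following.

- Firstly, under the assumptions of [1] and for every $\beta<1/2$, we prove linear convergence in expectation in which the factor $C_\beta^{2t}$ is replaced by one independent of time. The rate is nearly accelerated and improves linearly with the number of users (Theorem 1).
- Secondly, we give a polynomial-time aggregation rule with the same breakdown point (Theorem 2).
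- Finally, we prove a lower bound for all randomized methods, which matches up to $\kappa^{o(1)}$ (Theorem 3).

The optimizer behind these results also gives complexity $\kappa^{1/2+o(1)}$ under an adversarial relative gradient error of size $\kappa^{-o(1)}$. For this error, the bounds of [3]–[5] give $\kappa^{1-o(1)}$.

## II. System Model

There are $M$ users and one aggregation center, whose task is the following.

**Problem 1.** Find $w^*=\arg\min_{w\in\mathbb R^p}F(w)$.

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Strong Convexity).** $F$ is $\mu$-strongly convex. We put $\kappa=L/\mu$.

**Assumption 3 (Unbiased Gradient).** At any point $x$, an honest user can draw a stochastic gradient with mean $\nabla F(x)$.

**Assumption 4 (Bounded Variance).** Each such gradient $g$ satisfies $\mathbb E\|g-\nabla F(x)\|^2\le\delta^2\|\nabla F(x)\|^2$.

Samples are drawn independently across users and calls, and their distributions may differ between users. In one *step*, each user evaluates at most one stochastic gradient. The cost $N$ of a method is its number of steps, so that $N=Kt$ in [1].

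An unknown set of at most $B$ users, fixed in advance, is Byzantine, where $1\le B<M/2$ and $\beta=B/M$. These users know $F$, the whole past and the current honest messages. The center knows $L,\mu,\delta$ and $B$. Throughout, $0<\varepsilon\le1/2$.

## III. Proposed Aggregation Method and Convergence Analysis

### A. Proposed Aggregation Method

Set

$$J=\big\lceil\sqrt{\ln(64\kappa)}\big\rceil,\qquad b=\max\{20,(64\kappa)^{1/(2J)}\},\qquad I=\lceil20b\ln b\rceil,$$

$$n=(4I)^J,\qquad \alpha=\frac1{32^Jb},\qquad \rho=\frac1{4^{J+1}I},\qquad K=\Big\lceil1+\frac{10^6\delta^2}{\rho\alpha^2(M-2B)}\Big\rceil .$$

We write $Q$ for a quantity bounded by $J^{CJ}$, where the absolute constant $C$ may change between occurrences. Thus $Q=\kappa^{o(1)}$. Since $J\ge3$ and $\ln b\le J$, we have $n\le Q\sqrt\kappa$, $1/\alpha\le Q$ and $1/\rho\le Q$.

As in the median of means [10], form $G=\min\{M,4B\}$ disjoint groups of $s=\lfloor M/G\rfloor$ users. With $\gamma=1-2B/G$,

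$$G\ge3,\qquad\gamma\ge(1-2\beta)/2,\qquad \gamma Gs\ge(M-2B)/4.\tag{1}$$

For the analysis, fix a set $\mathcal H$ of $G-B$ groups that contain no attacker.

The center keeps two distributions $P_t,P'_t$ on the $(G-B)$-subsets of the groups, both initially uniform. The first proposes a set to trust and the second challenges it. They play a game by multiplicative weights [11]. Round $t$, at a query point $x$, has two parts.

**Step 1 (Local Computation).** Each honest user uploads the mean of $K$ fresh gradients at $x$. Let $g_i$ be the mean of the uploads of group $i$, and $g_S$ the mean of $g_i$ over $i\in S$.

**Step 2 (Aggregation).** The *answer* $\hat g$ is a geometric median of the points $g_S$ with weights $P_t(S)$. With $a=\alpha/15$, define

$$D_t(S,S')=\mathbf 1\{\|g_S-g_{S\cap S'}\|>3a\|g_{S\cap S'}\|\},$$

and extend $D_t$ bilinearly to distributions. Update

$$P_{t+1}(S)\propto P_t(S)\big(1-\tfrac12D_t(S,P'_t)\big),\qquad P'_{t+1}(S')\propto P'_t(S')\big(1+D_t(P_t,S')\big).$$

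We call the answer a *mistake* if $\|\hat g-\nabla F(x)\|>\alpha\|\nabla F(x)\|$. Let $Z_T$ be the number of mistakes in the first $T$ rounds.

**Choice of query points.** We apply the accelerated proximal scheme of Monteiro and Svaiter [12] recursively, and check the result of every recursive call. Nested regularization appears in [13], and accelerated proximal steps were used for robust estimation in [14].

Let $\lambda_k=\mu b^{2(J-k)}$, so that $\lambda_0\ge64L$. A *level-$k$ function* has the form

$$h=F+\sum_{i=k}^{J-1}\frac{\lambda_i}2\|\cdot-y_i\|^2 .$$

It is $\lambda_k$-strongly convex, and we denote its minimizer by $x_h$. To *query $h$* at $x$, run one round at $x$ and add the known gradient of the quadratic part to the answer.

The procedure $\mathrm{Solve}_0(h,y)$ queries $h$ at $y$, obtains $g$, and returns $y-g/\bar\lambda$, where $\bar\lambda=\sum_{i<J}\lambda_i$.

For $k\ge1$, the procedure $\mathrm{Solve}_k(h,y)$ sets $x=z=y$ and performs $2I$ trials of the following form.

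1. Put $\tilde y=(bx+z)/(b+1)$ and $u=\mathrm{Solve}_{k-1}\big(h+\frac{\lambda_{k-1}}2\|\cdot-\tilde y\|^2,\ \tilde y\big)$.
2. Query $h$ at $u$ a total of $(4I)^{k-1}$ times. Let $g$ be a geometric median of the results.
3. If $\|g+\lambda_{k-1}(u-\tilde y)\|\le\|g\|/4$, *accept* the trial by setting $x\leftarrow u$ and $z\leftarrow(bz+u-g/\lambda_k)/(b+1)$.

Among all trials, it returns the point $u$ with the smallest $\|g\|$. It uses exactly $(4I)^k$ rounds.

**Outer loop.** Choose any $w^0$ and $R_0>0$, and put $r_0=\sqrt5R_0$. Epoch $j$ computes $u=\mathrm{Solve}_J(F,w^j)$ in $n$ rounds and sets

$$(w^{j+1},r_{j+1})=\begin{cases}(u,\ r_j/2)&\text{if }\|u-w^j\|\le r_j,\\ (w^j,\ 2r_j)&\text{otherwise.}\end{cases}$$

The radius plays the role of backtracking in noisy search [15]. The distributions $P_t,P'_t$ are never reset.

### B. Convergence Analysis

Put $R=\max\{R_0,\|w^0-w^*\|^2/R_0\}$. This equals $R_0$ whenever $R_0$ bounds the initial distance.

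**Theorem 1.** *Under Assumptions 1–4, for every $B<M/2$, every attack and every $j\ge0$,*

$$\mathbb E\{F(w^j)-F(w^*)\}\le\frac L2\,\mathbb E\|w^j-w^*\|^2\le\frac{LR^2}2\exp\Big(\frac{384B}{\rho n}\Big)2^{-j}.$$

*In particular, $\mathbb E\|w^j-w^*\|^2\le\varepsilon R^2$ is reached in $Q(\sqrt\kappa\ln(1/\varepsilon)+B)$ rounds, at cost*

$$N\le Q\Big(1+\frac{\delta^2}{M-2B}\Big)\Big(\sqrt\kappa\ln\frac1\varepsilon+B\Big).\tag{2}$$

*Proof.* We first bound the number of mistakes and then the damage they cause. The first lemma is standard; compare [16].

**Lemma 1.** *If at least $3/4$ of the weight lies within distance $r$ of $v$, then every weighted geometric median lies within distance $3r$ of $v$.*

*Proof.* Let $d$ be the distance from the median to $v$. Moving from $v$ to the median changes the mean distance to the points by at least $\frac34(d-2r)-\frac14d$. This change is nonpositive, so $d\le3r$. ∎

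**Lemma 2.** *For adaptively chosen queries and $0\le\theta\le1/20$,*

$$\mathbb E\exp(\theta Z_T)\le\exp\big(\theta(48B+\rho T/16)\big).$$

*Proof.* Fix a round and let $v$ be the true gradient. Call a set $U\subseteq\mathcal H$ with $|U|\ge G-2B$ *off* if $\|g_U-v\|>a\|v\|$. By Chebyshev's inequality and (1), each such set is off with probability at most $\delta^2/(Ks\gamma Ga^2)\le\rho/640$, given the past.

Two facts follow from the triangle inequality.

(i) If neither $\mathcal H$ nor $\mathcal H\cap S'$ is off, then $D_t(\mathcal H,S')=0$.

(ii) If $S\cap\mathcal H$ is not off and $D_t(S,\mathcal H)=0$, then $\|g_S-v\|\le5a\|v\|$.

By (ii) and Lemma 1,

$$\mathbf 1\{\text{mistake in round }t\}\le4D_t(P_t,\mathcal H)+4P_t\{S:S\cap\mathcal H\text{ is off}\}.$$

Let $d_t=D_t(P_t,P'_t)$. The normalizing constants of the two updates are $1-d_t/2$ and $1+d_t$. Each distribution gives $\mathcal H$ mass at least $2^{-G}$ initially and at most $1$ finally. Since $1-x/2\ge2^{-x}$ and $1+x\ge2^x$ on $[0,1]$,

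$$\tfrac12\sum_td_t\le\ln2\,\Big(G+\sum_tD_t(\mathcal H,P'_t)\Big),\qquad \ln2\sum_tD_t(P_t,\mathcal H)\le G\ln2+\sum_td_t.$$

Hence $\sum_tD_t(P_t,\mathcal H)\le3G+2\sum_tD_t(\mathcal H,P'_t)$. With (i), this gives $Z_T\le12G+\sum_{t\le T}\chi_t$, where

$$\chi_t=8\cdot\mathbf 1\{\mathcal H\text{ is off}\}+8P'_t\{S':\mathcal H\cap S'\text{ is off}\}+4P_t\{S:S\cap\mathcal H\text{ is off}\}.$$

We have $0\le\chi_t\le20$. Because $P_t$ and $P'_t$ are determined by the past, $\chi_t$ has conditional mean at most $\rho/32$. The claim follows from $e^{\theta\chi_t}\le1+2\theta\chi_t$, successive conditioning and $G\le4B$. ∎

The next lemma is deterministic.

**Lemma 3.** *Let $h$ be a level-$k$ function and $\tau\ge0$. Put $\alpha_k=2^{J-k}\alpha$ and $c_k=32^kb$. Call an answer at $x$ good if*

$$\|\hat g-\nabla F(x)\|\le\alpha_k\|\nabla h(x)\|+\tau,$$

*and bad otherwise. If $\mathrm{Solve}_k(h,y)$ receives fewer than $I^{k-1}/4$ bad answers in total, then its output $u$ satisfies*

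$$\|\nabla h(u)\|\le\lambda_k\|y-x_h\|/32+c_k\tau.$$

*Proof.* Put $d=\|y-x_h\|$. The parameters satisfy $\alpha_k\le1/(16b)$ and, for $k\ge1$, $c_{k-1}\alpha_k\le1/32$. We use induction on $k$.

For $k=0$ the single answer is good, and $\nabla h(u)=\nabla h(y)-g+\nabla F(u)-\nabla F(y)$. Since $L/\bar\lambda\le1/64$ and $\|\nabla h(y)\|\le(L+\bar\lambda)d\le1.03\lambda_0d$,

$$\|\nabla h(u)\|\le\tfrac{65}{64}\big(\alpha_0\|\nabla h(y)\|+\tau\big)+\tfrac1{64}\|\nabla h(y)\|\le\lambda_0d/32+2\tau.$$

Now let $k\ge1$, $\lambda=\lambda_k$ and $\lambda'=\lambda_{k-1}=b^2\lambda$. In each trial write $v=\nabla h(u)$. Fewer than a quarter of the answers in part 2 of a trial are bad, so Lemma 1 gives

$$\|g-v\|\le3\alpha_k\|v\|+3\tau.$$

If some trial has $\|v\|\le16c_{k-1}\tau$, the output has gradient norm at most $(1.01\cdot16c_{k-1}+6)\tau/0.99\le c_k\tau$, as required. So assume that $\|v\|>16c_{k-1}\tau$ in every trial. Then

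$$\|g-v\|\le\frac{3\|v\|}{8b}\le\frac{\|g\|}b,\qquad\|v\|\le1.05\|g\|.\tag{3}$$

*At least $I$ trials are accepted.* At least $I$ of the recursive calls receive fewer than $I^{k-2}/4$ bad answers. Consider one of them, with function $h'$, and put $d'=\lambda'\|\tilde y-x_{h'}\|$. Strong convexity of $h'$ and the triangle inequality give, at every point $\xi$,

$$\|\nabla h(\xi)\|\le2\|\nabla h'(\xi)\|+d',\qquad d'\le\|\nabla h(\xi)\|+2\|\nabla h'(\xi)\|.$$

By the first inequality, an answer that is good for $h$ is good for $h'$ at level $k-1$, with $\tau+\alpha_kd'$ in place of $\tau$. The induction hypothesis yields

$$\|\nabla h'(u)\|\le d'/16+c_{k-1}\tau\le(d'+\|v\|)/16.$$

The second inequality then gives $\|\nabla h'(u)\|\le\|v\|/7$. By (3), $\|g+\lambda'(u-\tilde y)\|\le\|v\|/7+\|g\|/20\le\|g\|/4$, so the trial is accepted.

*Every accepted trial makes progress.* Let $\theta=1/b$ and

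$$\Phi=h(x)-h(x_h)+\tfrac\lambda2\|z-x_h\|^2.$$

A superscript $+$ denotes the value after an accepted trial. The acceptance test and (3) imply

$$\lambda'\langle v,u-\tilde y\rangle\le-0.95\|g\|^2+\tfrac{1.05}4\|g\|^2=-\tfrac{11}{16}\|g\|^2.\tag{4}$$

Convexity between $u$ and $x$, and strong convexity between $u$ and $x_h$, give

$$(1+\theta)\big(h(u)-h(x_h)\big)\le h(x)-h(x_h)+(1+\theta)\langle v,u-\tilde y\rangle+\theta\langle v,z-x_h\rangle-\tfrac{\theta\lambda}2\|u-x_h\|^2.$$

The point $z^+$ minimizes the quadratic $\frac\lambda2\|\cdot-z\|^2+\theta\langle g,\cdot\rangle+\frac{\theta\lambda}2\|\cdot-u\|^2$. Comparing its values at $x_h$ and $z^+$, and using Young's inequality, gives

$$\tfrac{(1+\theta)\lambda}2\|z^+-x_h\|^2\le\tfrac\lambda2\|z-x_h\|^2-\theta\langle g,z-x_h\rangle+\tfrac{\theta\lambda}2\|u-x_h\|^2+\frac{\|g\|^2}{2\lambda'}.$$

By (3), $\theta\langle v-g,z-x_h\rangle\le\theta^2\|g\|\|z-x_h\|\le\|g\|^2/(8\lambda')+4\theta^2\Phi$. Adding the two displays and using (4), we obtain

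$$(1+\theta)\Phi^++\frac{\|g\|^2}{16\lambda'}\le(1+4\theta^2)\Phi.$$

Since $\theta\le1/20$, it follows that

$$\Phi^+\le e^{-1/(2b)}\Phi,\qquad\|g\|^2\le17\lambda'\Phi.\tag{5}$$

*The output is accurate.* In the first accepted trial $x=z=\tilde y=y$, so (3) and (4) give

$$0\le h(u)-h(x_h)\le\langle v,u-x_h\rangle\le1.05\|g\|d-\tfrac{11}{16}\|g\|^2/\lambda'.$$

Thus $\|g\|\le2\lambda'd$ and $h(u)-h(x_h)\le\lambda'd^2/2$. Also

$$\|z^+-x_h\|\le d+\theta\big(\tfrac54+b^2\big)\|g\|/\lambda'\le2.1bd.$$

Hence $\Phi\le3\lambda'd^2$ after this trial. By (5), the $I$-th accepted trial has

$$\|g\|^2\le51\lambda'^2d^2e^{-(I-2)/(2b)}\le51\lambda^2d^2b^{-5}\le(\lambda d/64)^2.$$

The output rule and (3) now give the claim. ∎

**Lemma 4.** *For every sequence of answers, $\|w^j-w^*\|^2\le R^2\,4^{-j}\exp\big(8Z_{jn}/(\rho n)\big)$.*

*Proof.* At the start of an epoch let $r$ be the radius, $d$ the distance to $w^*$, and $\Psi=\max\{r,5d^2/r\}$. Then $5d^2\le\Psi^2$, and initially $\Psi=\sqrt5R$.

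Suppose the epoch has fewer than $\rho n=I^{J-1}/4$ mistakes. Lemma 3 with $k=J$ and $\tau=0$ gives $\|u-w^*\|\le d/32$. If the iterate moves, $\Psi$ is at least halved. If it does not move, then $r<33d/32$, so the new value of $\Psi$ is $5d^2/(2r)\le\Psi/2$.

In any epoch, the new value is at most $\max\{2r,10(d+r)^2/r\}\le24\Psi$. At most $Z_{jn}/(\rho n)$ of the first $j$ epochs have $\rho n$ or more mistakes. The claim follows from $48^2<e^8$. ∎

To finish the proof of Theorem 1, apply Lemma 2 with $\theta=8/(\rho n)=32/I^{J-1}\le1/20$. By Lemma 4,

$$\mathbb E\|w^j-w^*\|^2\le R^24^{-j}\exp\Big(\frac{384B}{\rho n}+\frac j2\Big)\le R^2\,2^{-j}\exp\Big(\frac{384B}{\rho n}\Big).$$

Smoothness gives the bound on the gap. Accuracy $\varepsilon$ needs $O(n\ln(1/\varepsilon)+B/\rho)$ rounds, each of $K$ steps. ∎

**Remark 1.** **1)** In [1], the factor $C_\beta^2$ is paid in every round. In Theorem 1, each attacker adds at most $Q$ rounds over the entire run.

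**2)** Lemma 3 holds for any integer $J\ge1$ and any oracle with relative error $\alpha$. For fixed $J$, it tolerates $\alpha$ of order $\kappa^{-1/(2J)}$ and halves the distance in $O(\sqrt\kappa\ln^J(2\kappa))$ calls. Our choice of $J$ tolerates $\alpha=e^{-O(\sqrt{\ln\kappa})}$ with $\kappa^{1/2+o(1)}$ calls. The bounds in [3]–[5] keep the exponent $1/2$ only up to $\alpha\approx\kappa^{-1/4}$. For constant $\alpha$, no linear-span method attains that exponent [17].

Step 2 stores up to $2^{4B}$ weights. We next replace it by a rule that stores one vector and one matrix.

**Theorem 2.** *Steps 1 and 2 can be replaced by a rule whose work per round consists of one $G\times G$ matrix exponential and a number of arithmetic operations polynomial in the size of the uploads, so that the following holds. For every $B<M/2$ and $\vartheta\in(0,1)$, the method reaches $\|w^j-w^*\|^2\le\varepsilon R^2$ with probability at least $1-\vartheta$, at cost*

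$$N\le\frac{Q\ln^3(4B)}{(1-2\beta)^{10}}\Big(1+\frac{\delta^2}{M-2B}\Big)\Big(\sqrt\kappa\ln\frac1\varepsilon+B\ln\frac e\vartheta\Big).$$

*Proof.* The proposer becomes a weight vector, and the challenger uses matrix multiplicative weights [18]. Spectral reweighting is a standard idea in robust mean estimation [9], [19]. Set

$$\omega=\frac\gamma{20},\quad\eta=\frac{\omega^4}{\ln G},\quad T_0=\Big\lceil\frac{2560G}{\eta\gamma\alpha^2\rho}\Big\rceil,\quad q=\frac{\rho G}{256T_0},$$

$$\nu=\Big\lceil\log_2\frac{256T_0}\rho\Big\rceil,\quad K'=\Big\lceil1+\frac{20\delta^2}{q\gamma Gs}\Big\rceil.$$

*The rule.* In each round, every honest user uploads $\nu$ independent means of $K'$ gradients. Let $g_i\in\mathbb R^{\nu p}$ now denote the concatenation of the $\nu$ means of group $i$, divided by $\sqrt\nu$. Form $\bar v$ in the same way from $\nu$ copies of the true gradient $v$. Given the past, the vectors $g_i$ with $i\in\mathcal H$ are independent, with mean $\bar v$ and variance at most $(q\gamma G/20)\|v\|^2$.

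Divide the rounds into blocks of length $T_0$. At the start of each block, set $\pi=\mathbf 1\in\mathbb R^G$ and $C=0\in\mathbb R^{G\times G}$. Group $i$ is *active* if $\pi_i\ne0$. If no group is active, the answer is $0$. Otherwise a round proceeds as follows.

1. Put $c=\sum_i\pi_ig_i/\sum_i\pi_i$. The answer is $\sqrt\nu$ times the average of the $\nu$ parts of $c$. Its error is at most $\|c-\bar v\|$.
2. Let $X$ have rows $g_i-c$ for active $i$ and zero rows otherwise. Let $\Pi$ be the orthogonal projector onto the zero-sum vectors supported on the active set. With $\circ$ denoting the entrywise product, put
$$Y=\frac{G\,\Pi e^C\Pi}{\operatorname{tr}e^C},\quad\tilde Y=Y+\omega(\mathrm{Id}+\operatorname{Diag}Y),\quad A=\tilde Y\circ XX^\top,\quad\Delta=\pi^\top A\pi+G^2\|c\|^2.$$
3. If $\Delta>0$, put $\Gamma=\omega\operatorname{diag}(\pi)XX^\top\operatorname{diag}(\pi)/\Delta$. Update $C\leftarrow C+\omega\Gamma$ and $\pi\leftarrow\pi-\eta A\pi/\Delta$. Then set to zero every coordinate of $\pi$ that is below $\omega$.

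An inactive group stays inactive for the rest of the block.

**Lemma 5.** *Given the past, a block contains at most $\rho T_0/64$ mistakes with probability at least $1-\rho/128$.*

*Proof.* Let $W=\sum_{i\in\mathcal H}\pi_i$. Call a round *regular* if $W^2\ge\gamma G^2/4$ at its start and at the start of all earlier rounds of the block. In a regular round define

$$\bar g=\frac1W\sum_{i\in\mathcal H}\pi_ig_i,\qquad f=\frac{\pi^\top A\pi}\Delta\le1,\qquad\psi=\frac{4W^2\|\bar g-c\|^2}\Delta,$$

with $f=\psi=0$ if $\Delta=0$. The sums below range over any initial segment of the regular rounds.

*The sums of $f$ and $\psi$ are bounded.* The matrix $A$ is positive semidefinite. Active weights are at least $\omega$, so

$$\operatorname{tr}A\le2\sum_i(1+Y_{ii})\|X_i\|^2\le2\pi^\top A\pi/\omega^3.$$

A round therefore decreases $\|\pi\|^2$ by at least $2\eta f-2\eta^2f^2/\omega^3\ge2\eta(1-\omega)f$. It follows that $\|\pi\|^2\le G$, $W\le G$ and $\eta\sum f\le G/(2-2\omega)$.

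Next, $\Gamma\succeq0$, $\operatorname{tr}\Gamma\le1$, $\Pi\Gamma\Pi=\Gamma$ and $\langle Y,\Gamma\rangle\le\omega f$. The Golden–Thompson inequality and $e^{\omega\Gamma}\preceq\mathrm{Id}+\omega(1+\omega)\Gamma$ show that a round increases $\ln\operatorname{tr}e^C$ by at most $\omega^2(1+\omega)f/G$. The unit vector $y=(2\cdot\mathbf 1_{\mathcal H}-\mathbf 1)/\sqrt G$ satisfies $y^\top Cy=\omega^2\sum\psi/G$. Hence $\sum\psi\le(1+\omega)\sum f+G\ln G/\omega^2$, and so

$$\eta\sum(f+\psi)\le(1+3\omega)G.\tag{6}$$

*The honest noise is usually small.* Let $\Xi$ have rows $g_i-\bar v$ for active $i\in\mathcal H$ and zero rows otherwise. Put

$$\zeta=\big(\|\bar g-\bar v\|+\|\tilde Y^{1/2}\Xi\|_F/G\big)^2/\|v\|^2.$$

If $v=0$, the honest noise vanishes and we put $\zeta=0$. Both $\pi$ and $\tilde Y$ are determined by the past, and $\operatorname{tr}\tilde Y\le2G$. In a regular round, the conditional mean of $\zeta$ is therefore at most

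$$2\Big(\frac4{\gamma G}+\frac2G\Big)\frac{q\gamma G}{20}\le q.$$

By Chebyshev's inequality, each of the $\nu$ independent parts of $\sqrt\nu\,\bar g$ is within $\|v\|/2$ of $v$ with probability at least $1-q\ge15/16$. At least half of them are this close, except with probability $2^\nu16^{-\nu/2}=2^{-\nu}$. When they are, $\|v\|\le3\|\bar g\|$.

By Markov's inequality and a union bound, except with probability $qT_0/G+T_02^{-\nu}\le\rho/128$,

$$\sum\zeta\le G,\qquad\|v\|\le3\|\bar g\|\ \text{ in every regular round}.\tag{7}$$

Assume (7) from now on.

*Every round is regular.* Let $u$ be the indicator vector of the active members of $\mathcal H$. Since $\|\Pi u\|^2\le G/4$,

$$u^\top\tilde Yu\le G^2/4+2\omega G\le(1+2\omega)^2G^2/4.$$

We also have $u^\top Au=\|\tilde Y^{1/2}\operatorname{diag}(u)X\|_F^2$ and $\operatorname{diag}(u)X=u(\bar v-c)^\top+\Xi$. Thus

$$\sqrt{u^\top Au}\le(1+2\omega)\tfrac G2\|\bar g-c\|+G\sqrt\zeta\,\|v\|.$$

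In a regular round with $\Delta>0$, (7) gives

$$G^2\|v\|^2/\Delta\le18G^2\big(\|c\|^2+\|\bar g-c\|^2\big)/\Delta\le25(1+\psi)/\gamma.$$

Suppose the round deactivates $m$ members of $\mathcal H$. By Cauchy–Schwarz, $W-W^+\le\eta\sqrt{f\,u^\top Au/\Delta}+\omega m$. Using $W^2-(W^+)^2\le2W(W-W^+)$ and $f\le1$, we get

$$\begin{aligned}W^2-(W^+)^2&\le\eta G\Big[\tfrac{1+2\omega}2\sqrt{f\psi}+10\sqrt{\zeta(f+\psi)/\gamma}\Big]+2G\omega m\\&\le\eta G\Big[\big(\tfrac14+\omega\big)(f+\psi)+\frac{50\zeta}{\gamma\omega}\Big]+2G\omega m.\end{aligned}$$

By (6), (7) and $\sum m\le G$, the total decrease of $W^2$ is at most $(\frac14+5\omega)G^2=(1+\gamma)G^2/4$. Initially $W^2=(G-B)^2\ge(1+2\gamma)G^2/4$. So $W^2\ge\gamma G^2/4$ persists, and by induction all rounds of the block are regular.

*There are few mistakes.* At most $4G/\alpha^2$ rounds have $\zeta>\alpha^2/4$. In any other round, a mistake forces $\|\bar g-c\|>\alpha\|v\|/2$. This implies $\Delta>0$ and $\|c\|\le3\|\bar g-c\|/\alpha$. Then either $f\ge1/2$, or $\Delta\le2G^2\|c\|^2$ and hence $\psi\ge\gamma\alpha^2/18$. By (6), the number of mistakes is at most

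$$\frac{18(1+3\omega)G}{\eta\gamma\alpha^2}+\frac{4G}{\alpha^2}\le\frac{40G}{\eta\gamma\alpha^2}\le\frac{\rho T_0}{64}.\qquad∎$$

By Lemma 5, the fraction of mistakes in a block has conditional mean at most $\rho/32$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(Z_T/T_0)\le\exp(1+\rho T/(16T_0))$. Hence, with probability at least $1-\vartheta$,

$$Z_T\le\rho T/16+T_0\ln(e/\vartheta).$$

By Lemma 4, $O(n\ln(1/\varepsilon)+T_0\rho^{-1}\ln(e/\vartheta))$ rounds suffice, each of $\nu K'$ steps. Using $\gamma\ge1/G$ and (1), we have

$$T_0\le\frac{QB\ln G}{\gamma^5},\qquad\nu\le Q\ln G,\qquad K'\le2+\frac{Q\delta^2\ln G}{\gamma^5(M-2B)}.$$

These estimates prove Theorem 2. ∎

**Remark 2.** Take $\vartheta=j^{-2}$ at $T=jn$. The Borel–Cantelli lemma then shows that the polynomial-time method satisfies $\limsup_j\|w^j-w^*\|^{2/j}\le1/2$ almost surely.

### C. Optimality

Suppose now that a bound $R\ge\|w^0-w^*\|$ is known, and define

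$$N_*=\Big(1+\frac{\delta^2}M\Big)\sqrt\kappa\ln\frac1\varepsilon+\beta\delta^2.$$

**Theorem 3.** *(a) Let $\beta\le\beta_0<1/2$. There is a method of cost $O_{\beta_0}(QN_*)$ whose output satisfies $\mathbb E\|\hat w-w^*\|^2\le\varepsilon R^2$.*

*(b) There is an absolute constant $c_*>0$ with the following property. Let $\kappa\ge8$ and $\varepsilon\le10^{-6}$, and let $p$ be large enough. For every randomized method of cost $N\le c_*N_*$, even with unlimited communication, some instance and attack give $\mathbb P(\|\hat w-w^*\|^2>\varepsilon R^2)\ge1/5$.*

*Proof of (a).* Let $\ell=\ln(1/\varepsilon)$, $t=(1-2\beta)/2$ and $M'=\lceil\delta^2+4\ell/t^2\rceil$. If $M\le M'$, then $(1+\delta^2/M)B=O_{\beta_0}(\beta\delta^2+\ell)$, and (2) suffices.

Otherwise, draw $M'$ users uniformly without replacement. The number $V$ of attackers among them satisfies $\mathbb Ee^{tV}\le\exp(\beta M'(e^t-1))$ [20]. Except with probability $\varepsilon$, it follows that

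$$V\le B':=\lfloor(1+t)\beta M'+\ell/t\rfloor.$$

Here $M'-2B'\ge tM'/2$ and $1\le B'=O_{\beta_0}(\beta\delta^2+\ell)$. Apply Theorem 1 to these users with $R_0=R$, at cost $O_{\beta_0}(Q(\sqrt\kappa\,\ell+\beta\delta^2))$. Project the output onto the ball of radius $R$ around $w^0$. The mean squared error is at most $5\varepsilon R^2$, and replacing $\varepsilon$ by $\varepsilon/5$ gives (a).

*Proof of (b).* It suffices to treat the two terms of $N_*$ separately. Let $w^0=0$ and $q=1/(1+\delta^2)$. As in [21], the oracle tosses a coin and returns $\nabla F(x)/q$ with probability $q$, and $0$ otherwise. It satisfies Assumptions 3 and 4. We draw one coin in advance for each user and step.

*The term $\beta\delta^2$.* We use a two-point argument, as in [6]. Let $F_\pm(x)=\frac\mu2\|x\mp Re_1\|^2$. Call a user *vocal* if one of its $N$ coins succeeds. This has probability $t\le Nq$. Corrupt each user independently with probability $t/(1+t)$. A corrupted user imitates an honest user for the other function, conditioned on being vocal.

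Under either sign, each user is independently vocal for $F_+$ with probability $t/(1+t)$, vocal for $F_-$ with the same probability, and otherwise sees only zeros. The output thus has the same law under both signs. For one sign, it is at distance at least $R$ from $w^*$ with probability at least $1/2$.

If $N\le\beta\delta^2/4$, then more than $B$ users are corrupted with probability at most $MNq/B\le1/4$. So some fixed set of at most $B$ attackers causes error at least $R$ with probability at least $1/4$.

*The first term.* No attackers are needed. We use a randomly rotated chain with flat links, following [22]. Let $i=\lfloor2N\min\{1,Mq\}\rfloor+1$. Call a step *informative* if some coin succeeds in it. By Markov's inequality, with probability at least $1/2$ there are at most $i$ informative steps.

Take a uniformly random orthonormal frame $u_1,\dots,u_{2i}$. Write $x_j=\langle u_j,x\rangle$, let $x_0=r>0$ be a constant, and put

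$$F(x)=\mu\|x\|^2+\frac L{16}\sum_{j=1}^{2i}\Big(x_{j-1}-x_j-c\sqrt{1+\|x\|^2}\Big)_+^2.$$

Almost everywhere, the Hessian has spectrum in $[2\mu-O(c),\,2\mu+L/2+O(c)]$, with constants independent of $x$ and $p$. This uses the bound $(1+\|x\|^2)^{-1/2}$ on the Hessian of the square root. Assumptions 1 and 2 therefore hold for small $c>0$.

By symmetry, the minimizer lies in the span of the frame. Its coordinates do not depend on $p$ or on the frame, and they are continuous at $c=0$. For $c=0$, the stationarity equations give

$$x_j=r\,\frac{\cosh(\sigma(2i+\frac12-j))}{\cosh(\sigma(2i+\frac12))}\in[re^{-\sigma j},2re^{-\sigma j}],\qquad\cosh\sigma=1+\frac8\kappa.$$

Since $\sigma\le4/\sqrt\kappa$, the coordinates $j>i$ carry at least a fraction $e^{-8i/\sqrt\kappa}/8$ of the squared norm. Choose $r$ so that the norm is $0.9R$ at $c=0$. Then fix $c>0$ so small that $\|w^*\|\le R$ and the component $w^*_{>i}$ along $u_{i+1},\dots,u_{2i}$ satisfies

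$$\|w^*_{>i}\|^2\ge R^2e^{-8i/\sqrt\kappa}/10.$$

Condition on the method's random seed and on coins with at most $i$ informative steps. Consider the modified run in which the $l$-th informative step is answered using only the first $l$ terms of the sum. The queries in that step depend only on $u_1,\dots,u_{l-1}$. For such a query $x$ and $j\ge l$,

$$\mathbb P\big(|\langle u_j,x\rangle|>c\|x\|/2\big)\le\frac4{c^2(p-2i)}.$$

If none of these at most $2i^2M$ events occurs, the omitted terms have zero gradient, and the modified and true runs coincide. This has probability tending to $1$ as $p\to\infty$.

The output of the modified run depends only on $u_1,\dots,u_i$. Given these vectors, $w^*_{>i}$ is symmetrically distributed. The error is therefore at least $\|w^*_{>i}\|$ with conditional probability at least $1/2$.

For large $p$, some fixed frame thus gives squared error at least $R^2e^{-8i/\sqrt\kappa}/10$ with probability at least $1/5$. This exceeds $\varepsilon R^2$ unless $i\ge\frac{\sqrt\kappa}8\ln\frac1{10\varepsilon}$. That threshold is greater than $4$, so reaching it requires $N=\Omega((1+\delta^2/M)\sqrt\kappa\ln(1/\varepsilon))$. ∎

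**Remark 3.** **1)** Applying (b) with $5\varepsilon$ gives the same lower bound for the mean squared error. For small $\varepsilon$ and $\beta\le\beta_0$, the minimax cost is therefore $N_*$ up to the factor $Q$.

**2)** For constant $\beta$ and small $\varepsilon$, our cost is below both bounds listed in Section I by a factor of order at least $\min\{M,\delta^2\}/Q$.

## IV. Conclusion

We determined the cost of Byzantine-robust FL in the model of [1] up to a factor $\kappa^{o(1)}$, for $\beta$ bounded away from $1/2$. It is the attack-free cost plus a one-time charge $\beta\delta^2$. The results are theoretical and the constants are large. When $\min\{M,\delta^2\}$ is small, purely local accelerated training remains preferable, and it also communicates less. We do not know how far the factor $Q$ can be reduced, or whether a polynomial-time rule attains (2) in expectation.
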